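\documentclass[12pt,journal,compsoc,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thmA}{Theorem}
\renewcommand{\thethmA}{\Alph{thmA}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hc}{\mathcal{H}}

\begin{document}

\title{Matrix Recovery from Few Power Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A generic $m\times n$ matrix of rank $r<m\le n$ is known to be determined, up to the obvious symmetries, by the unordered list of its entries, that is, by their first $mn$ power sums. We prove that the first $d+\min\{m+1,\,2(m-r+1)\}$ power sums suffice, where $d=r(m+n-r)$ is the number of degrees of freedom. The first $d$ leave finitely many candidates, and they do not give uniqueness unless $m=n=2$. The recovery results extend to ladder matrices.
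\end{abstract}
\begin{IEEEkeywords}
Unlabeled Principal Component Analysis, Power Sums, Determinantal Varieties, Puiseux Series
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{section:Introduction}

Unnikrishnan, Haghighatshoar \& Vetterli \cite{UHV} introduced \emph{unlabeled sensing}, in which a point of a known linear subspace has to be identified from its shuffled coordinates. Song, Choi \& Shi \cite{SCS} removed the unknown permutation by passing to the power sums of the coordinates. This turns recovery into the solution of a polynomial system, whose difficulty depends on how many power sums are needed. For a generic point of a generic subspace of dimension $d$, Tsakiris et al.\ \cite{TPCKSC} showed that the first $d$ leave finitely many candidates, and Liang, Lu, Tsakiris \& Zhi \cite{LLTZ} showed that the first $d+1$ leave only one. Subspaces with Toeplitz structure are treated in \cite{HT}, and unconstrained points with arbitrary exponents in \cite{DZ,MSW}.

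In \emph{unlabeled principal component analysis}, due to Yao, Peng \& Tsakiris \cite{YPT}, the unknown is a matrix of rank $r$ and each column is shuffled. Tsakiris \cite{Ladder} allowed an arbitrary shuffle of all $mn$ entries. His main theorem is that a generic matrix of rank $r$ is still determined, up to reordering rows and columns and, for square matrices, transposing. He also considered ladder matrices. The polynomial system of \cite{Ladder} involves all power sums up to degree $mn$, although the matrix has only $d=r(m+n-r)$ degrees of freedom. We know of no earlier result in this setting that uses only $O(d)$ initial power sums, even for recovery up to finitely many candidates.

This article shows that the conclusion of the main theorem of \cite{Ladder} already follows from the first $d+\min\{m,n\}+1$ power sums, and from fewer when the rank is large. For a $1000\times1000$ matrix of rank $5$ this means $10{,}976$ power sums in place of $10^6$, and we show that at least $9{,}976$ are needed. For finite recovery we obtain the exact number, which is $d$. For unique recovery an additive gap of at most $\min\{m,n\}$ remains between our upper and lower bounds.

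The proof compares the tangent spaces at two solutions, a standard device in identifiability problems (e.g., \cite{CO}). Rescaling one column of a competing solution gives a tangent vector with few non-zero entries. We test this vector against a matrix whose entries all have different orders of magnitude, and a counting argument shows that the column must consist of entries of that matrix. Valuations were used to bound dimensions of images by Draisma \cite{Draisma}, and the count is in the spirit of Newton polygon bounds for sparse polynomials \cite{Lenstra}. The new ingredient is Proposition \ref{prp:sums}, which controls the zeros of an exponential sum by the dimension of the complex span of its coefficients, regardless of the number of terms.

The results being improved are recalled in \S\ref{section:Preliminaries}, the new ones are stated in \S\ref{section:Main-Results}, and \S\ref{section:Proofs} proves them. Appendix \ref{appendix:facts} lists the standard facts that we use.

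\section{Preliminaries}\label{section:Preliminaries}

We write $[a]=\{1,\dots,a\}$. For a vector or matrix $x$ we let $p_k(x)$ be the sum of the $k$th powers of its entries. A property holds for a \emph{generic} point of an irreducible variety if it holds outside a proper closed subvariety.

\subsection{Unlabeled Sensing}

The model for our results is the following theorem on linear subspaces.

\begin{thmA}[\cite{TPCKSC,LLTZ}]\label{thm:US}
Let $N>d$, and let $A\in\RR^{N\times d}$ and $\xi\in\RR^d$ be generic. The equations $p_k(Az)=p_k(A\xi)$, $k\in[d]$, have finitely many solutions $z\in\CC^d$. If the equation with $k=d+1$ is added, the only solution is $\xi$.
\end{thmA}

\subsection{Unlabeled PCA}

Except in the discussion of ladders, we assume
$$1\le r<m\le n,\qquad d=r(m+n-r).$$
The complex $m\times n$ matrices of rank at most $r$ form an irreducible variety $\M_{r,m\times n}$ of dimension $d$. Its real points are Zariski dense, since it is the image of $(U,V)\mapsto UV^\top$. Hence every statement below about a generic matrix applies to a generic real matrix, and it then excludes complex competitors as well as real ones.

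We call $Y$ \emph{equivalent} to $X$ if $Y=\Pi_1X\Pi_2$, or if $m=n$ and $Y=\Pi_1X^\top\Pi_2$, for permutation matrices $\Pi_1,\Pi_2$.

\begin{thmA}[\cite{Ladder}]\label{thm:source}
Let $X$ be a generic real matrix of rank $r$. Every matrix of rank at most $r$ obtained by permuting the entries of $X$ is equivalent to $X$. The same holds for every rank-$r$ solution of $d+1$ generic linear combinations of the equations $p_k(Y)=p_k(X)$, $k\in[mn]$.
\end{thmA}

By Newton's identities, the first statement says that $p_1,\dots,p_{mn}$ determine $X$ up to equivalence. The second statement has fewer equations, but each has degree $mn$.

The known results on these polynomial systems use the fact that the power sums involved have no common zero on the variety other than the origin. For low-degree power sums on $\M_{r,m\times n}$ this fails. For example, let $m,n$ be coprime, and let $\alpha,\beta$ be primitive roots of unity of orders $m,n$. Then $p_1,\dots,p_{mn-1}$ all vanish on every multiple of the rank-one matrix $(\alpha^i\beta^j)$. Solutions can therefore escape to infinity as $X$ is specialized, and a different argument is needed.

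\section{Recovery From Power Sums}\label{section:Main-Results}

\subsection{Matrices of Bounded Rank}

\subsubsection{Uniqueness}

Our main result is:

\begin{thm}\label{thm:main}
Let $X\in\M_{r,m\times n}$ be generic and set
$$D=r(m+n-r)+\min\{m+1,\ 2(m-r+1)\}.$$
A complex $m\times n$ matrix $Y$ of rank at most $r$ satisfies $p_k(Y)=p_k(X)$ for all $k\in[D]$ if and only if it is equivalent to $X$.
\end{thm}

Permuting entries does not change any power sum, so Theorem \ref{thm:main} contains the first statement of Theorem \ref{thm:source}, which is not used in the proof. We have $D<mn$ whenever $n-r\ge5$, and for fixed $r$ the number $D$ is linear in $m+n$. The next theorem limits further improvement.

\begin{thm}\label{thm:lower}
Suppose $(m,n)\ne(2,2)$. There is a non-empty Euclidean open subset of the real matrices of rank $r$ with the following property. For each $X$ in it, some real matrix $Y$ of rank $r$ satisfies $p_k(Y)=p_k(X)$ for all $k\in[d]$ and is not a permutation of $X$.
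\end{thm}

Let $D^*$ be the least number of initial power sums that determine a generic matrix of rank $r$ up to equivalence. As $d\ge r(m+1)$, for $(m,n)\neq(2,2)$ we get
$$d+1\ \le\ D^*\ \le\ d+\min\{m+1,\ 2(m-r+1)\}\ \le\ \Big(1+\frac1r\Big)d.$$
Thus $D^*/d\to1$ when $r\to\infty$ or $n/m\to\infty$, and $D^*=d+O(1)$ when $m-r$ is bounded. We do not know whether $D^*=d+1$ in all these cases.

\subsubsection{Polynomial Systems of Low Degree}

Fewer than $d$ polynomial equations that hold at $X$ have infinitely many solutions in $\M_{r,m\times n}$. Exactly $d$ power sums give finiteness, and one further equation gives uniqueness.

\begin{thm}\label{thm:system}
Let $D$ be as in Theorem \ref{thm:main}. All solutions $Y$ below are taken in $\M_{r,m\times n}$.
\begin{enumerate}[(i)]
\item Let $\Ac$ be any set of $d$ positive integers. For generic $X$, the system $p_k(Y)=p_k(X)$, $k\in\Ac$, has finitely many solutions.
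\item Let $X$ be generic. For all $(c_{d+1},\dots,c_D)$ outside finitely many hyperplanes, the solutions of
$$p_k(Y)=p_k(X),\ \ k\in[d],\qquad \sum_{k=d+1}^{D}c_k\big(p_k(Y)-p_k(X)\big)=0$$
are the matrices equivalent to $X$.
\item For all but finitely many positive integers $\ell$ the following holds. For generic $X$, the solutions of $p_k(Y)=p_k(X)$, $k\in[d]\cup\{\ell\}$, are the matrices equivalent to $X$.
\end{enumerate}
\end{thm}

Part (ii) replaces the $d+1$ equations of degree $mn$ in Theorem \ref{thm:source} by explicit equations of degrees $1,\dots,d$ and one equation of degree at most $D$. Part (iii) dispenses with generic coefficients, but we give no bound on the exceptional $\ell$.

\subsection{Ladder Matrices}

\subsubsection{Ladders}

We follow the conventions of \cite{Ladder}; here $m,n,r$ are arbitrary positive integers.

\begin{dfn}[ladder, ladder-rank]
A ladder is a set $\Lc\subset[m]\times[n]$ containing $(1,1)$ and $(m,n)$, such that $(i,j),(k,l)\in\Lc$ with $i\le k$ and $j\ge l$ implies $(i,l),(k,j)\in\Lc$. A ladder matrix is an element of $\CC^{\Lc}$, viewed as a matrix with zeros outside $\Lc$. A minor is supported in $\Lc$ if all of its positions lie in $\Lc$. The ladder-rank is at most $r$ if all $(r+1)$-minors supported in $\Lc$ vanish.
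\end{dfn}

The ladder matrices of ladder-rank at most $r$ form an irreducible variety $\M_{r,\Lc}$ \cite{Narasimhan}, whose real points are Zariski dense (see \S\ref{subsection:proof-ladder}). A formula for its dimension $d_\Lc$ is given in \cite{Gorla}.

\begin{dfn}[width, symmetries]
For a position in $\Lc$, count the positions of $\Lc$ in its row and in its column, and take the smaller count. The width $w_\Lc$ is the maximum of this number over $\Lc$. The group $G_{r,\Lc}$ consists of the permutations of the variables $z_{ij}$, $(i,j)\in\Lc$, that send each $(r+1)$-minor supported in $\Lc$ to such a minor, up to sign.
\end{dfn}

\subsubsection{Recovery of Ladder Matrices}

\begin{thm}\label{thm:ladder}
Let $X\in\M_{r,\Lc}$ be generic and set $D_\Lc=d_\Lc+w_\Lc+1$. The matrices $Y\in\M_{r,\Lc}$ with $p_k(Y)=p_k(X)$ for all $k\in[D_\Lc]$ are exactly the $\pi(X)$ with $\pi\in G_{r,\Lc}$. Moreover, Theorem \ref{thm:system} holds for $\M_{r,\Lc}$, with $d_\Lc,D_\Lc$ in place of $d,D$ and with equivalence defined by $G_{r,\Lc}$.
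\end{thm}

The corresponding system in \cite{Ladder} involves all power sums up to degree $\#\Lc$. We always have $w_\Lc\le\min\{m,n\}$. For a band $|i-j|\le b$, the excess $D_\Lc-d_\Lc$ is at most $2b+2$, whatever the size of the matrix.

\begin{remark}
The group $G_{r,\Lc}$ can contain more than the permutations listed in the ladder theorem of \cite{Ladder}. Let $r=1$ and let $\Lc$ be $[3]\times[3]$ without $(1,3)$ and $(3,1)$. The minors are $z_{11}z_{22}-z_{12}z_{21}$ and $z_{22}z_{33}-z_{23}z_{32}$. Exchanging only $z_{12}$ and $z_{21}$ preserves both. This exchange turns the first row into a column and fixes the last row, so it is not composed of row permutations, column permutations and the transposition.
\end{remark}

\section{Proofs}\label{section:Proofs}

We first prove a statement about exponential sums over a valued field. From it we deduce a recovery theorem for varieties with enough diagonal symmetries, which we then apply to matrices.

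Throughout, $\KK$ is the field of complex Puiseux series in $t$, with its non-archimedean absolute value $|\cdot|$. If $|z|\le1$, then $\bar z\in\CC$ denotes the residue of $z$ (Fact \ref{fact:Puiseux}).

\subsection{Exponential Sums}

\begin{lem}\label{lem:levels}
The non-zero elements of a $\CC$-linear subspace $E\subset\KK$ have at most $\dim_\CC E$ different absolute values.
\end{lem}
\begin{proof}
Non-zero complex numbers have absolute value $1$. So a non-trivial complex combination of non-zero elements with distinct absolute values has a unique largest term, and cannot vanish.
\end{proof}

\begin{lem}\label{lem:window}
Let $u(k)=\sum_{i=1}^s c_iz_i^k$ with $c_i,z_i\in\KK$ and all $|z_i|=1$. Then $M=\max_{k\in\ZZ}|u(k)|$ exists, and it is attained in every set of $s$ consecutive integers.
\end{lem}
\begin{proof}
The sequence $u$ satisfies the linear recurrence with characteristic polynomial $\prod_i(T-z_i)$. The coefficients of this polynomial have absolute value at most $1$, and the first and last have absolute value $1$. Solving the recurrence in either direction shows that $|u(k)|$ is at most the maximum of $|u|$ over the $s$ preceding integers, and also over the $s$ following integers. Hence the maximum over $s$ consecutive integers does not depend on their position.
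\end{proof}

When all coefficients but one equal $-1$, a longest possible run of small values restricts $M$ to two possibilities.

\begin{lem}\label{lem:unit}
Let $u(k)=h-\sum_{i=1}^s z_i^k$ with $s\ge1$, $h,z_i\in\KK$ and all $|z_i|=1$, and let $M=\max_{k\in\ZZ}|u(k)|$. If $|u(k)|<M$ for $s$ distinct positive integers $k$, then $M=|h-s|$ or $M=1$.
\end{lem}
\begin{proof}
Suppose that neither holds. Then $|u(0)|=|h-s|<M$. Choose $k_0$ with $|u(k_0)|=M$. We get
$$M=|u(k_0)-u(0)|=\Big|s-\sum_i z_i^{k_0}\Big|\le1,$$
so $M<1$. Therefore $|u(k)-u(0)|<1$ for all $k$, that is, $\sum_i\bar z_i^{\,k}=s$ for all $k$. By Newton's identities every $\bar z_i$ equals $1$.

Let $v(k)\in\CC$ be the residue of $u(k)/u(k_0)$. The sequence $u$ satisfies the recurrence with characteristic polynomial $(T-1)\prod_i(T-z_i)$, so $v$ satisfies the one with characteristic polynomial $(T-1)^{s+1}$. Thus $v$ is a polynomial in $k$ of degree at most $s$. It vanishes at $0$ and at $s$ positive integers, so it is zero. This contradicts $v(k_0)=1$.
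\end{proof}

In the next statement the number $N$ of terms does not enter the bounds, and nothing is assumed about the sizes of the $y_i$.

\begin{prp}\label{prp:sums}
Let $x_1,\dots,x_N\in\KK^*$ have pairwise distinct absolute values. Let $h_1,\dots,h_N$ lie in a $\CC$-linear subspace $E\subset\KK$ of dimension at most $d$, where $d\ge1$. Let $y_1,\dots,y_w\in\KK^*$ and $\eta_1,\dots,\eta_w\in\KK$. Suppose that
$$u(k)=\sum_{e=1}^N h_ex_e^k-\sum_{i=1}^w\eta_iy_i^k$$
vanishes on a set $\Ac$ of positive integers, and that one of the following holds:
\begin{enumerate}[(a)]
\item $w=0$ and $\#\Ac=d$;
\item $\Ac=[d+2w]$;
\item $\Ac=[d+w+1]$ and $\eta_1=\dots=\eta_w=1$.
\end{enumerate}
Then $u(k)=0$ for all $k\in\ZZ$.
\end{prp}
\begin{proof}
Call $\rho$ a \emph{radius} if it is one of the numbers $|x_e|$ or $|y_i|$. Write $u=\sum_\rho u_\rho$, where $u_\rho$ collects the terms whose base has absolute value $\rho$. Let $s_\rho$ be the number of $i$ with $|y_i|=\rho$. Then $u_\rho$ consists of $s_\rho$ terms coming from the $y_i$ and at most one term coming from the $x_e$. Dividing the bases of $u_\rho$ by one of them and applying Lemma \ref{lem:window}, we may define
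$$M_\rho=\max_{k\in\ZZ}\,|u_\rho(k)|\,\rho^{-k}.$$
We assume that some $M_\rho$ is positive, and show that $\Ac$ is smaller than stated.

\emph{Step 1: dominant radii.} Say that $\rho$ is \emph{dominant at} $k$ if it maximizes $M_\rho\rho^k$. Let $\Rc$ be the set of radii that are dominant at some $k\in\Ac$. They all have $M_\rho>0$. We make two observations.
\begin{enumerate}[(1)]
\item The numbers $M_\rho$, $\rho\in\Rc$, are pairwise distinct. Indeed, let $\rho<\rho'$ lie in $\Rc$ and let $\rho$ be dominant at $k\in\Ac$. Since $k>0$, we have $M_\rho\ge M_{\rho'}(\rho'/\rho)^k>M_{\rho'}$.
\item If $\rho$ is dominant at $k$ and $\rho'$ is dominant at $k'>k$, then $\rho\le\rho'$. Indeed, multiplying $M_\rho\rho^k\ge M_{\rho'}(\rho')^k$ by $M_{\rho'}(\rho')^{k'}\ge M_\rho\rho^{k'}$ gives $(\rho'/\rho)^{k'-k}\ge1$.
\end{enumerate}

\emph{Step 2: splitting $\Ac$.} To each $k\in\Ac$ with at least two dominant radii, assign the smallest of them. By (2) this assignment is strictly increasing, and it misses the largest element of $\Rc$. So there are at most $\#\Rc-1$ such $k$. Let $\Ac_\rho$ be the set of $k\in\Ac$ at which $\rho$ is the only dominant radius. Then
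\begin{equation}\label{eq:count}
\#\Ac+1\ \le\ \sum_{\rho\in\Rc}\big(\#\Ac_\rho+1\big).
\end{equation}
For $k\in\Ac_\rho$ we have $u_\rho(k)=-\sum_{\rho'\ne\rho}u_{\rho'}(k)$, and therefore
\begin{equation}\label{eq:small}
|u_\rho(k)|\,\rho^{-k}<M_\rho .
\end{equation}
In cases (b) and (c), observation (2) shows that $\Ac_\rho$ consists of consecutive integers.

\emph{Step 3: cases (a) and (b).} If $\rho\in\Rc$ has $s_\rho=0$, then $u_\rho(k)=h_ex_e^k$ for some $e$. Thus $M_\rho=|h_e|$, and $\Ac_\rho$ is empty by \eqref{eq:small}. By (1) and Lemma \ref{lem:levels} there are at most $d$ such radii in $\Rc$. In case (a) there are no others, and \eqref{eq:count} gives $d+1\le d$, which is absurd.

In case (b), if $s_\rho\ge1$, then \eqref{eq:small} and Lemma \ref{lem:window} give $\#\Ac_\rho+1\le s_\rho+1\le2s_\rho$. So the right side of \eqref{eq:count} is at most $d+2w$, while the left side is $d+2w+1$.

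\emph{Step 4: case (c).} By \eqref{eq:small} and Lemma \ref{lem:window}, the number $\#\Ac_\rho+1$ is at most the number of terms of $u_\rho$. Hence $\#\Ac_\rho+1\le s_\rho$, unless $\rho=|x_e|$ for some $e$ and $\#\Ac_\rho=s_\rho$. Call $\rho\in\Rc$ \emph{exceptional} in the latter situation.

Let $\rho=|x_e|$ be exceptional. If $s_\rho=0$, then $M_\rho=|h_e|$. If $s_\rho\ge1$, then Lemma \ref{lem:unit} applied to $x_e^{-k}u_\rho(k)$ gives $M_\rho=|h_e-s_\rho|$ or $M_\rho=1$. In every case $M_\rho$ is the absolute value of a non-zero element of $E+\CC$. By (1) and Lemma \ref{lem:levels}, at most $d+1$ radii are exceptional. So the right side of \eqref{eq:count} is at most $w+d+1$, while the left side is $w+d+2$.

Each case has led to a contradiction. Thus all $M_\rho$ vanish, and so does $u$.
\end{proof}

\subsection{Varieties with Distinct Weights}

\begin{dfn}[distinct weights]\label{dfn:weights}
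An irreducible variety $\V\subset\CC^N$ has distinct weights if it lies in no coordinate hyperplane, and there are pairwise distinct integers $a_1,\dots,a_N$ such that $(\tau^{a_e}x_e)_{e}\in\V$ for all $x\in\V$ and $\tau\in\CC^*$.
\end{dfn}

In this subsection $\V$ is such a variety, of any dimension $d\ge1$. The coordinate functions are linearly independent on $\V$. Indeed, if $x^\circ\in\V$ has no zero coordinate and $\sum_ec_e\tau^{a_e}x^\circ_e=0$ for all $\tau$, then all $c_e$ vanish. In particular, no ratio of two different coordinates is constant on $\V$, and a generic point has pairwise distinct non-zero coordinates.

Let $G(\V)$ be the group of coordinate permutations that map $\V$ onto itself. If $\pi\notin G(\V)$, then $\V$ and $\pi^{-1}(\V)$ are different irreducible varieties of equal dimension, so they meet in a proper subvariety of $\V$. Consequently:
\begin{equation}\label{eq:group}
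\text{for generic }x\in\V,\quad \pi(x)\in\V\iff\pi\in G(\V).
\end{equation}

We write $T_x\V$ for the Zariski tangent space, and $\U(\KK)$ for the points with coordinates in $\KK$ of a set $\U$ defined by complex polynomial equations and inequations.

\begin{lem}\label{lem:point}
Let $\U\subset\V$ be non-empty and open. There is $x\in\U(\KK)$ whose coordinates are non-zero with pairwise distinct absolute values, such that $\dim_\KK T_x\V=d$ and the following holds. For every $\xi\in T_x\V$, the elements $h_e=\xi_e/x_e$ lie in a $\CC$-linear subspace of $\KK$ of dimension at most $d$.
\end{lem}
\begin{proof}
Take a smooth complex point $x^\circ\in\U$ with no zero coordinate, and set $x_e=t^{a_e}x^\circ_e$. These have distinct absolute values. For a complex polynomial $g$, the value $g(x)$ is a Laurent polynomial in $t$. It is zero if $g$ vanishes on $\V$. It is non-zero if $g(x^\circ)\ne0$, as one sees at $t=1$. Hence $x\in\U(\KK)$.

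The ideal of $\V$ is homogeneous when the $e$th variable is given degree $a_e$. For a generator $g$ of degree $b$ we have $x_e\,\partial_eg(x)=t^bx^\circ_e\,\partial_eg(x^\circ)$. So, in terms of $h$, the equations of $T_x\V$ are
$$\sum_e x_e^\circ\,\partial_eg(x^\circ)\,h_e=0 .$$
They have complex coefficients, and their complex solution space has a basis $v_1,\dots,v_d$ because $x^\circ$ is smooth. The solutions over $\KK$ are the vectors $h=\sum_j\kappa_jv_j$ with $\kappa_j\in\KK$. All coordinates of such an $h$ lie in $\CC\kappa_1+\dots+\CC\kappa_d$.
\end{proof}

In this notation, the derivative of $p_k$ at $x$ in the direction $\xi$ is
\begin{equation}\label{eq:differential}
(\mathrm{d}p_k)_x(\xi)=k\sum_eh_ex_e^k .
\end{equation}

\begin{prp}\label{prp:finite}
Let $\Ac$ be a set of $d$ positive integers. The map $(p_k)_{k\in\Ac}:\V\to\CC^d$ is dominant, and its fiber through a generic point of $\V$ is finite.
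\end{prp}
\begin{proof}
Apply Lemma \ref{lem:point} to the smooth locus of $\V$. Suppose that $\xi\in T_x\V$ is annihilated by $(\mathrm dp_k)_x$ for all $k\in\Ac$. By \eqref{eq:differential} and Proposition \ref{prp:sums}(a), $\sum_eh_ex_e^k=0$ for all $k$, so $\xi=0$ by Fact \ref{fact:Vandermonde}. Thus the differential has rank $d$ at a smooth point over $\KK$, and by Fact \ref{fact:transfer} also at a smooth complex point. So the map is dominant, and Fact \ref{fact:maps} gives the finiteness.
\end{proof}

For $\V=\CC^N$ this is the square case of \cite[Proposition 3]{MSW}. Uniqueness requires tangent vectors with few non-zero coordinates.

\begin{prp}\label{prp:unique}
Suppose that one of the following holds.
\begin{enumerate}[(I)]
\item $D=d+w+1$, and every $f\in[N]$ lies in a set $S\subset[N]$ with $\#S\le w$, such that multiplying the coordinates in $S$ by any common non-zero scalar preserves $\V$.
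\item $D=d+2w$, and for generic $y\in\V$ and every $f\in[N]$ there is $\zeta\in T_y\V$ with $\zeta_f\neq0$ and with at most $w$ non-zero coordinates.
\end{enumerate}
Then, for generic $x\in\V$, the points $y\in\V$ with $p_k(y)=p_k(x)$ for all $k\in[D]$ are exactly the $\pi(x)$ with $\pi\in G(\V)$.
\end{prp}
\begin{proof}
Let $P=(p_1,\dots,p_D)$ and let $\Hc\subset\CC^D$ be the closure of $P(\V)$. It is irreducible, and it has dimension $d$ by Proposition \ref{prp:finite}. Let $\V^\circ\subset\V$ be a non-empty open set on which the coordinates are non-zero and pairwise distinct, and on which, in case (II), the vectors $\zeta$ exist. The closure of $P(\V\setminus\V^\circ)$ has dimension less than $d$. So the smooth points of $\Hc$ outside this closure form a non-empty open set $\Hc^\circ$. Its preimage $\U$ in $\V$ is non-empty and open, and $\U\subset\V^\circ$.

Call $x\in\V$ \emph{bad} if some $y\in\V$ with $P(y)=P(x)$ is not a permutation of $x$. By \eqref{eq:group}, it is enough to show that the bad points are not dense. They form a constructible set, so if they were dense, they would contain a non-empty open set $\U'\subset\U$ (Fact \ref{fact:maps}). Choose $x\in\U'(\KK)$ as in Lemma \ref{lem:point}. By Fact \ref{fact:transfer} there is $y\in\V(\KK)$ with $P(y)=P(x)$ that is not a permutation of $x$. Since $P(y)\in\Hc^\circ(\KK)$, we have $y\in\V^\circ(\KK)$.

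As in the proof of Proposition \ref{prp:finite}, $\mathrm dP_x$ is injective on $T_x\V$. The tangent space of $\Hc$ at the smooth point $P(x)=P(y)$ has dimension $d$. Hence
\begin{equation}\label{eq:tangent}
\mathrm dP_y(T_y\V)\ \subset\ T_{P(x)}\Hc\ =\ \mathrm dP_x(T_x\V).
\end{equation}

Fix $f\in[N]$. In case (I), let $\zeta$ agree with $y$ on $S$ and vanish elsewhere. This is the derivative of the scaling, so $\zeta\in T_y\V$. In case (II), take $\zeta$ from the hypothesis and let $S$ be its support. Both choices are valid over $\KK$ by Fact \ref{fact:transfer}. Put $\eta_i=\zeta_i/y_i$ for $i\in S$. Then $\eta_f\neq0$, and in case (I) all $\eta_i$ equal $1$.

By \eqref{eq:tangent} there is $\xi\in T_x\V$ with $\mathrm dP_x(\xi)=\mathrm dP_y(\zeta)$. By \eqref{eq:differential} this reads
$$\sum_{e=1}^Nh_ex_e^k=\sum_{i\in S}\eta_iy_i^k,\qquad k\in[D].$$
We apply Proposition \ref{prp:sums} with $\#S$ in place of $w$, using (c) in case (I) and (b) in case (II). It shows that the equality holds for all $k$. The $y_i$ are distinct and $\eta_f\ne0$, so Fact \ref{fact:Vandermonde} forces $y_f$ to be a coordinate of $x$.

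This holds for every $f$, and $y$ has $N$ distinct coordinates. Thus $y$ is a permutation of $x$, a contradiction.
\end{proof}

\begin{prp}\label{prp:one-more}
The conclusion of Proposition \ref{prp:unique} remains true if $p_1,\dots,p_D$ are replaced by $p_1,\dots,p_d$ together with either of the following:
\begin{enumerate}[(i)]
\item $\sum_{k=d+1}^Dc_kp_k$, where $(c_{d+1},\dots,c_D)$ avoids finitely many hyperplanes depending on $x$;
\item $p_\ell$, where $\ell$ is a fixed positive integer outside a finite set depending only on $\V$.
\end{enumerate}
\end{prp}
\begin{proof}
(i) For generic $x$, finitely many $y\in\V$ share the values of $p_1,\dots,p_d$ with $x$ (Proposition \ref{prp:finite}). If such a $y$ is outside the $G(\V)$-orbit of $x$, then the vector $\big(p_k(y)-p_k(x)\big)_{d<k\le D}$ is non-zero (Proposition \ref{prp:unique}). So $y$ satisfies the last equation only for $c$ in a hyperplane.

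(ii) Let $\Gamma\subset\V\times\V$ be defined by $p_k(x)=p_k(y)$, $k\in[d]$. Let $\W$ be an irreducible component of $\Gamma$ that dominates the first factor and is not contained in the graph of a permutation. By Proposition \ref{prp:finite}, $\dim\W=d$. We claim that $p_\ell(x)-p_\ell(y)$ is zero in the function field $\CC(\W)$ for only finitely many $\ell$.

Otherwise, Fact \ref{fact:SML} gives integers $a,b\ge1$ with
$$\sum_ex_e^a\,(x_e^b)^j=\sum_ey_e^a\,(y_e^b)^j\qquad\text{for all }j\ge0 .$$
The elements $x_e^b\in\CC(\W)$ are non-zero and pairwise distinct, because no ratio of different coordinates is constant on $\V$. By Fact \ref{fact:Vandermonde}, each of them equals some $y_f^b$. Hence $y_{\pi(e)}=\omega_ex_e$ for a permutation $\pi$ and complex $b$th roots of unity $\omega_e$. Now $p_1(x)=p_1(y)$ gives $\sum_e(1-\omega_e)x_e=0$, and linear independence of the coordinates gives $\omega_e=1$ for all $e$. This contradicts the choice of $\W$ and proves the claim.

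There are finitely many such $\W$. So for all but finitely many $\ell$, the equation $p_\ell(x)=p_\ell(y)$ cuts each of them down to dimension less than $d$. A generic $x$ avoids the projections of these smaller sets, and also the projections of the components of $\Gamma$ that do not dominate $\V$. For such $x$ every solution $y$ is a permutation of $x$, and \eqref{eq:group} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{subsection:proof-main}

The variety $\M_{r,m\times n}$ contains the all-ones matrix and is preserved by scaling rows and columns. So it has distinct weights, with $a_{ij}=ni+j$. Condition (I) of Proposition \ref{prp:unique} holds with $w=m$, the sets $S$ being the columns.

Condition (II) holds with $w=m-r+1$. To see this, let $Y\in\M_{r,m\times n}$ be such that all $r$-minors of its first $r$ columns are non-zero, and fix a position $(i,j)$. The column space of $Y$ projects isomorphically onto any $r$ coordinates. So it contains a vector $v$ with $v_i=1$ that vanishes in $r-1$ other coordinates. Let $\zeta$ have $v$ as its $j$th column and zeros elsewhere. All matrices $Y+\tau\zeta$ have rank at most $r$, so $\zeta$ is a tangent vector of the required kind.

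Thus Proposition \ref{prp:unique} applies with $D$ as in the theorem. It remains to identify the group. The answer is that of Theorem \ref{thm:source}, and we include a direct argument.

\begin{lem}\label{lem:rook}
The group $G(\M_{r,m\times n})$ is generated by the row permutations, the column permutations and, if $m=n$, the transposition.
\end{lem}
\begin{proof}
These permutations preserve rank. For the converse, call rows and columns \emph{lines}, and call a set of positions \emph{scattered} if no two of them share a line. A set of $r+1$ positions supports a matrix of rank $r+1$ if and only if it is scattered. So any $\pi\in G(\M_{r,m\times n})$ permutes the scattered sets of size $r+1$.

Since $2\le r+1\le m\le n$, two positions lie in such a set if and only if they do not share a line. Hence $\pi$ permutes the maximal sets of positions in which any two share a line, and these are the lines themselves. Two different lines are disjoint exactly when both are rows or both are columns. So $\pi$ either preserves the two families of lines or exchanges them, and the latter requires $m=n$. Each position is the intersection of a row and a column, so the action on lines determines $\pi$.
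\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\sigma_k$ denote the $k$th elementary symmetric polynomial of a collection of entries. By Newton's identities, it is enough to produce $X$ and $Y$ that agree in $\sigma_1,\dots,\sigma_d$ and differ in $\sigma_{d+1}$.

Let $\theta=(A,B,C)\in\RR^d$, where $A$ is an invertible $r\times r$ matrix, $B$ is $r\times(n-r)$ and $C$ is $(m-r)\times r$. Set
$$X_\varepsilon(\theta)=\begin{bmatrix}A&\varepsilon B\\ \varepsilon C&\varepsilon^2CA^{-1}B\end{bmatrix}.$$
For fixed $\varepsilon\neq0$, this is a chart on an open subset of the real matrices of rank $r$. Put $q=r^2$, and let $g(\theta)$ be the sum of the entries of $CA^{-1}B$. Collecting the terms of lowest order in $\varepsilon$ gives $\sigma_k(X_\varepsilon(\theta))=\varepsilon^{\nu_k}F_k(\theta,\varepsilon)$. Here $F_k$ is analytic, also at $\varepsilon=0$, and
\begin{align*}
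\nu_k&=0, & F_k(\theta,0)&=\sigma_k(A) &&(1\le k\le q),\\
\nu_k&=k-q, & F_k(\theta,0)&=\sigma_q(A)\,\sigma_{k-q}(B,C) &&(q<k\le d),\\
\nu_{d+1}&=d-q+2, & F_{d+1}(\theta,0)&=\sigma_q(A)\,\sigma_{d-q}(B,C)\,g(\theta).
\end{align*}

Let $\theta'$ be obtained from $\theta$ by exchanging $b_{11}$ and $c_{11}$. Let $\beta$ be the vector of row sums of $B$, let $\gamma$ be the vector of column sums of $C$, and let $\delta=c_{11}-b_{11}$. Then $g(\theta)=\gamma^\top A^{-1}\beta$ and
$$g(\theta')-g(\theta)=\delta\Big((\gamma^\top A^{-1})_1-(A^{-1}\beta)_1-\delta\,(A^{-1})_{11}\Big).$$
As $(m,n)\ne(2,2)$, the block $B$ has an entry $b_{ij}$ other than $b_{11}$. Its coefficient in this expression is $-\delta(A^{-1})_{1i}$, so the expression is not identically zero. Fix $\theta_0$ with pairwise distinct non-zero coordinates and with $g(\theta_0')\ne g(\theta_0)$. Then
$$F_k(\theta_0',0)=F_k(\theta_0,0)\ \text{ for }k\in[d],\qquad F_{d+1}(\theta_0',0)\ne F_{d+1}(\theta_0,0).$$

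The Jacobian matrix of $(F_1,\dots,F_d)$ with respect to $\theta$ at $(\theta_0',0)$ is block triangular. Up to sign, its determinant is $\sigma_q(A)^{d-q}$ times the Vandermonde determinants of the entries of $A$ and of $(B,C)$, so it is non-zero. The implicit function theorem gives a continuous real function $\varphi(\theta,\varepsilon)$ near $(\theta_0,0)$ with $\varphi(\theta_0,0)=\theta_0'$ and
$$F_k(\varphi(\theta,\varepsilon),\varepsilon)=F_k(\theta,\varepsilon),\qquad k\in[d].$$
By continuity, the corresponding values of $F_{d+1}$ differ near $(\theta_0,0)$. For a small fixed $\varepsilon\neq0$ and all $\theta$ near $\theta_0$, the matrices $X=X_\varepsilon(\theta)$ and $Y=X_\varepsilon(\varphi(\theta,\varepsilon))$ are as required.

\subsection{Proof of Theorem \ref{thm:system}}

We checked in \S\ref{subsection:proof-main} that $\M_{r,m\times n}$ has distinct weights and satisfies the hypothesis of Proposition \ref{prp:unique}. Part (i) is Proposition \ref{prp:finite}. Parts (ii) and (iii) follow from Proposition \ref{prp:one-more} and Lemma \ref{lem:rook}.

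\subsection{Proof of Theorem \ref{thm:ladder}}\label{subsection:proof-ladder}

Let $Z$ be an $m\times n$ matrix of variables and let $Z_\Lc$ be the set of variables in $\Lc$. Let $I\subset\CC[Z]$ be generated by all $(r+1)$-minors, and let $I_\Lc\subset\CC[Z_\Lc]$ be generated by those supported in $\Lc$. We need the known equality $I_\Lc=I\cap\CC[Z_\Lc]$, and recall the reason for it. The $(r+1)$-minors are a Gr\"obner basis of $I$ for a monomial order that selects their antidiagonal terms \cite{Narasimhan,Sturmfels}. By the definition of a ladder, a minor is supported in $\Lc$ as soon as its antidiagonal is. So the division algorithm reduces any element of $I\cap\CC[Z_\Lc]$ to zero using only minors supported in $\Lc$.

Since $I$ is prime, so is $I_\Lc$, and $\M_{r,\Lc}$ is the closure of the projection of $\M_{r,m\times n}$ to $\CC^\Lc$. In particular it is irreducible, its real points are Zariski dense, and it contains the all-ones vector. It is preserved by scaling rows and columns. Hence it has distinct weights $a_{ij}=ni+j$, and condition (I) of Proposition \ref{prp:unique} holds with $w=w_\Lc$. For $S$ one takes the part in $\Lc$ of the row or of the column through the given position, whichever is smaller.

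By Propositions \ref{prp:finite}--\ref{prp:one-more}, it remains to show that $G(\M_{r,\Lc})=G_{r,\Lc}$. An element of $G_{r,\Lc}$ permutes the generators of $I_\Lc$ up to sign, so it preserves the variety. Conversely, a permutation $\pi$ that preserves the variety preserves its ideal $I_\Lc$. It therefore sends each generating minor to a complex linear combination of generating minors. Each minor has exactly $(r+1)!$ monomials, with coefficients $\pm1$, and different minors have no monomial in common. The image of a minor under $\pi$ also has $(r+1)!$ monomials with coefficients $\pm1$. So it is a single minor up to sign, and $\pi\in G_{r,\Lc}$.

\appendices

\section{Standard Facts}\label{appendix:facts}

\begin{fact}[Puiseux series, see \cite{Eisenbud}]\label{fact:Puiseux}
The field $\KK=\bigcup_{b\ge1}\CC((t^{1/b}))$ is algebraically closed. Set $|0|=0$, and $|z|=2^{-\nu}$ if $t^\nu$ is the lowest power of $t$ in $z$. Then $|zz'|=|z||z'|$ and $|z+z'|\le\max\{|z|,|z'|\}$, with equality if $|z|\ne|z'|$. The constant term $z\mapsto\bar z$ is a ring homomorphism from $\{|z|\le1\}$ to $\CC$, with kernel $\{|z|<1\}$.
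\end{fact}

\begin{fact}[transfer, see \cite{Marker}]\label{fact:transfer}
Consider a statement built from finitely many polynomial equations with complex coefficients, using logical connectives and quantifiers over field elements. It is true over $\CC$ if and only if it is true over $\KK$. This is the model completeness of algebraically closed fields.
\end{fact}

\begin{fact}[images and fibers, see \cite{Eisenbud}]\label{fact:maps}
The image of a constructible set under a polynomial map is constructible. A dense constructible subset of an irreducible variety contains a non-empty open set. A dominant map between irreducible varieties of equal dimension has finite fibers over a non-empty open subset of its target.
\end{fact}

\begin{fact}[Vandermonde]\label{fact:Vandermonde}
For distinct non-zero elements $z$ of a field, the sequences $(z^k)_{k\ge1}$ are linearly independent over that field.
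\end{fact}

\begin{fact}[Skolem--Mahler--Lech, \cite{Lech}]\label{fact:SML}
If a linear recurrence sequence over a field of characteristic zero has infinitely many zero terms, then it vanishes on an infinite arithmetic progression.
\end{fact}

\begin{thebibliography}{99}

\bibitem{UHV}
J.~Unnikrishnan, S.~Haghighatshoar, and M.~Vetterli, ``Unlabeled sensing with random linear measurements,'' \emph{IEEE Transactions on Information Theory}, vol.~64, no.~5, pp. 3237--3253, 2018.

\bibitem{SCS}
X.~Song, H.~Choi, and Y.~Shi, ``Permuted linear model for header-free communication via symmetric polynomials,'' in \emph{IEEE International Symposium on Information Theory}, 2018, pp. 661--665.

\bibitem{TPCKSC}
M.~C. Tsakiris, L.~Peng, A.~Conca, L.~Kneip, Y.~Shi, and H.~Choi, ``An algebraic-geometric approach for linear regression without correspondences,'' \emph{IEEE Transactions on Information Theory}, vol.~66, 2020.

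\bibitem{LLTZ}
H.~Liang, J.~Lu, M.~C. Tsakiris, and L.~Zhi, ``A field-theoretic view of unlabeled sensing,'' arXiv:2303.01175.

\bibitem{HT}
X.~Hong and M.~C. Tsakiris, ``Toeplitz unlabeled sensing: Algebraic theory,'' arXiv:2502.12778.

\bibitem{DZ}
R.~Dvornicich and U.~Zannier, ``Newton functions generating symmetric fields and irreducibility of Schur polynomials,'' \emph{Advances in Mathematics}, vol.~222, 2009.

\bibitem{MSW}
H.~Mel\'anov\'a, B.~Sturmfels, and R.~Winter, ``Recovery from power sums,'' \emph{Experimental Mathematics}, 2022, arXiv:2106.13981.

\bibitem{YPT}
Y.~Yao, L.~Peng, and M.~C. Tsakiris, ``Unlabeled principal component analysis and matrix completion,'' arXiv:2101.09446; short version in \emph{Advances in Neural Information Processing Systems}, vol.~34, 2021.

\bibitem{Ladder}
M.~C. Tsakiris, ``Ladder matrix recovery from permutations,'' arXiv:2207.10864, 2022.

\bibitem{CO}
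L.~Chiantini and G.~Ottaviani, ``On generic identifiability of 3-tensors of small rank,'' \emph{SIAM Journal on Matrix Analysis and Applications}, vol.~33, 2012.

\bibitem{Draisma}
J.~Draisma, ``A tropical approach to secant dimensions,'' \emph{Journal of Pure and Applied Algebra}, vol.~212, 2008.

\bibitem{Lenstra}
H.~W. Lenstra, Jr., ``On the factorization of lacunary polynomials,'' in \emph{Number Theory in Progress}, vol.~1. De Gruyter, 1999.

\bibitem{Narasimhan}
H.~Narasimhan, ``The irreducibility of ladder determinantal varieties,'' \emph{Journal of Algebra}, vol.~102, no.~1, pp. 162--185, 1986.

\bibitem{Gorla}
E.~Gorla, ``Mixed ladder determinantal varieties from two-sided ladders,'' \emph{Journal of Pure and Applied Algebra}, vol.~211, no.~2, pp. 433--444, 2007.

\bibitem{Sturmfels}
B.~Sturmfels, ``Gr\"obner bases and Stanley decompositions of determinantal rings,'' \emph{Mathematische Zeitschrift}, vol.~205, no.~1, pp. 137--144, 1990.

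\bibitem{Eisenbud}
D.~Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.

\bibitem{Marker}
D.~Marker, \emph{Model Theory: An Introduction}. Springer, 2002.

\bibitem{Lech}
C.~Lech, ``A note on recurring series,'' \emph{Arkiv f\"or Matematik}, vol.~2, pp. 417--421, 1953.

\end{thebibliography}

\end{document}
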